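# The price of forgetting in rolling Bayesian estimation: a renewal sequence approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rolling window is one of many ways to discount old observations in a posterior distribution. We determine which weights guarantee forecasts nearly as good as those of the best constant parameter, and how much the other weights can lose. Among time-invariant, nonnegative, summable weights on past predictive log likelihoods, the log score regret has a bound free of the model and the data if and only if the weights form a renewal sequence. Suppose next that the weights come from a nonincreasing integrable kernel whose bandwidth grows, and that log likelihood ratios are bounded by $\delta$. Then the worst regret per observation, over all models and data, is exactly $\delta\Delta$, where $\Delta$ is the smallest residual of the kernel in a renewal equation. For log-concave kernels $\Delta$ has a closed form. It equals $0$ for exponential discounting and $1$, the largest possible value, for the rolling window. Under regularity conditions, every kernel with $\Delta>0$ also loses in a fixed, correctly specified model with rare deterministic breaks, provided the maximized limiting log likelihood has a kink. This is verified for an autoregression observed with noise. The rolling window loses even without a kink. We also find the optimal kernels for a window of given length.

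*Keywords*: Forgetting; Regenerative phenomena; Regret; Renewal sequence; Rolling window estimation; State space model; Structural change

## 1 Introduction

Parameters of economic and financial time series models change over time, and forecasters respond by giving less weight to old data. Awaya and Omori (2018) take the most common route, a rolling window of fixed length. They show how to update the posterior distribution of a general state space model by learning the newest observation and forgetting the oldest. The aim is to forecast well when the dates and the form of structural change are unknown. A minimal requirement is then that forgetting should do no harm: with a long window, the forecasts should be nearly as good as those of a constant parameter chosen in hindsight.

Other weights are also in use. Exponential discounting of the likelihood is standard in adaptive estimation and model averaging (Kulhavý and Zarrop (1993), Raftery et al. (2010)), and Petrova (2019) builds posterior distributions from kernel-weighted likelihoods. Weights are usually compared by mean squared error under a specified kind of change (Pesaran et al. (2013), Giraitis et al. (2013)).

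For arbitrary data, two cases are well understood. Chernov and Zhdanov (2010) prove a regret bound under exponential discounting. Zapechelnyuk (2008) and Schneider and Vodrahalli (2024) show that standard learning rules run on a flat window have regret per period bounded away from zero. The latter paper, which is the closest to ours, repairs this by averaging over window lengths. Foster and Hart (2018) instead use truncated exponential weights in regression. To our knowledge, neither the class of harmless weights in Bayesian forecasting nor the exact loss from the other weights has been determined.

This paper answers both questions.

1. Among time-invariant, nonnegative, summable weights, a regret bound for all models and data exists exactly for renewal sequences (Theorem 3.1).
2. For every nonincreasing integrable kernel $K$ and bounded log likelihood ratios, the limiting worst-case regret is given by an explicit distance $\Delta(K)$ (Theorem 4.1). It vanishes exactly when the kernel gives renewal weights at every bandwidth (Theorem 4.2). No kernel with bounded support does so.
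3. The same class of kernels is necessary and sufficient in one fixed, correctly specified model with deterministic breaks, under regularity conditions and a kink condition (Theorem 4.3).

The link between a maximum principle and a probabilistic representation of a kernel is classical in potential theory (Hunt (1957)), and a similar positivity condition defines the multipliers of Zames and Falb (1968). Both suggested our approach, although the proofs use neither.

Section 2 sets up weighted estimation and gives an example in which the rolling posterior is almost always wrong. Section 3 introduces renewal weights. Section 4 contains the exact regret and its consequences, Section 5 treats standard kernels and linear Gaussian models, and Section 6 discusses limitations. Proofs are collected in the Appendix.

## 2 Weighted rolling estimation in state space models

### 2.1 Weighted posterior distribution

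Let the observation $y_t$ have density $g_\theta(y_t\mid\alpha_t)$. Let the state have initial density $\mu_\theta(\alpha_1)$ and transition density $f_\theta(\alpha_{t+1}\mid\alpha_t,y_t)$. The parameter $\theta\in\Theta$ has a proper prior $\nu$. Integrating out the states gives

$$\ell_t(\theta)=\log p_\theta(y_t\mid y_{1:t-1}),\qquad t\ge1,$$

and we put $\ell_t=0$ for $t\le0$. Each $\ell_t$ is assumed finite, measurable and bounded above on $\Theta$.

Take weights $w_1,w_2,\ldots\ge0$, set $w_0=1$, and assume $W=\sum_{k\ge0}w_k<\infty$. The distribution used to forecast $y_t$ is

$$\pi_t(d\theta)\propto e^{M_t(\theta)}\nu(d\theta),\qquad M_t=\sum_{k\ge1}w_k\ell_{t-k}.\tag{1}$$

A *kernel* is a nonincreasing, right-continuous function $K:[0,\infty)\to[0,1]$ with $K(0)=1$ and $I=\int_0^\infty K(v)\,dv<\infty$. We put $K(v)=0$ for $v<0$. With an integer bandwidth $L$, the kernel gives the weights $w_k=K(k/L)$.

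The rolling window is $K=1_{[0,1)}$. In this case (1) differs from the posterior of Awaya and Omori (2018) only in the distribution of the first state in the window; see Remark 1.

### 2.2 Forecasts and regret

The predictive density at the realized observation and its regret against $\theta$ are

$$q_t=\int e^{\ell_t(\theta)}\pi_t(d\theta),\qquad R_T(\theta)=\sum_{t=1}^T\{\ell_t(\theta)-\log q_t\}.$$

Write $S_t=M_t+\ell_t$ and $\Phi(S)=\log\int e^{S}d\nu$. Then

$$\log q_t=\Phi(S_t)-\Phi(M_t).\tag{2}$$

Learning takes $M_t$ to $S_t$, and forgetting takes $S_t$ to $M_{t+1}$. Without forgetting, the sum of (2) telescopes to the log marginal likelihood, so that $R_T(\theta)\le-\log\nu(\{\theta\})$. We ask which weights preserve a bound of this kind.

### 2.3 Wrong regime problem

**Example 1.** Let the $y_t$ be independent $\mathcal N(\theta,1)$ variables, with a uniform prior on $\theta=\pm1/2$. The rolling log posterior odds of $+1/2$ equal the sum of the observations in the window.

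Suppose that the true mean changes sign every $\lfloor(1+\varepsilon)L/2\rfloor$ periods. The means over a full cycle add to zero. Hence the means in the window add to minus those of the next $\varepsilon L+O(1)$ observations. Unless a break is that close, the log odds of the current regime have mean $-\varepsilon L/2+O(1)$ and variance at most $L$.

As $L\to\infty$, the posterior therefore concentrates on the wrong regime for a fraction at least $1-2\varepsilon$ of all dates. Yet the model is correct between breaks, and breaks become arbitrarily rare.

The example is in the spirit of Schneider and Vodrahalli (2024). One might blame the sharp edge of the window, but we shall see that smoothing the edge does not remove the loss.

## 3 Forgetting with renewal weights

### 3.1 Renewal sequences

The weights determine real numbers $b_1,b_2,\ldots$ through

$$w_k=\sum_{j=1}^kb_jw_{k-j},\qquad k\ge1.\tag{3}$$

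They form a *renewal sequence* if every $b_j$ is nonnegative. Summing (3) then gives $\sum_jb_j=1-1/W$. In this case $w_k$ is the probability that a walk into the past visits lag $k$, if the walk takes steps of length $j$ with probability $b_j$ and otherwise stops.

**Theorem 3.1.** *Let the weights be nonnegative and summable.*

*(i) Suppose they form a renewal sequence. For every model, prior and data sequence, and every probability measure $\rho$ on $\Theta$ under which the $\ell_t$ are integrable,*

$$\sum_{k=0}^{t-1}w_k\Big\{\int\ell_{t-k}\,d\rho-\log q_{t-k}\Big\}\le\mathrm{KL}(\rho\,\|\,\nu),\qquad t\ge1,\tag{4}$$

$$\int R_T\,d\rho\le\kappa_T\,\mathrm{KL}(\rho\,\|\,\nu),\qquad T\ge1.\tag{5}$$

*Here $\kappa_T=\sum_{n=0}^{T-1}(1-b_1-\cdots-b_n)$, and $\kappa_T/T\to1/W$.*

*(ii) Suppose they do not. Then, in the two-point model of Example 1, there is a $T$ with $\sup_{y_{1:T}}R_T(-1/2)=\infty$.*

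The proof is in Appendix A.1.

Inequality (4) expresses adaptation to structural change. At every date, the recent forecasts compete with the parameter that best fits the recent data. Inequality (5) shows that the long-run regret per observation is at most $-W^{-1}\log\nu(\{\theta\})$.

### 3.2 Regenerative kernels and the defect

Call a kernel *regenerative* if $(K(k/L))_{k\ge0}$ is a renewal sequence for every $L$. The name refers to the regenerative phenomena of Kingman (1972).

By the theorem of Kaluza (1928), a positive sequence with $w_0=1$ and $w_k^2\le w_{k-1}w_{k+1}$ has all $b_j\ge0$. Thus every positive log-convex kernel is regenerative. Examples are mixtures of exponentials and $(1+v)^{-\beta}$ with $\beta>1$.

On the other hand, (3) shows that a renewal sequence satisfies $w_k\ge w_1^k$. Hence no kernel with bounded support, or with faster than exponential decay, is regenerative.

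To measure the failure, let $F$ be the probability measure on $(0,\infty)$ with $F((v,\infty))=K(v)$. Let $a\ge0$, and let $\Pi$ be a finitely supported positive measure on $(0,\infty)$ with mass $|\Pi|\le a$. Define the signed measure

$$\varrho_{a,\Pi}(dv)=F(dv)-\Big\{aK(v)-\int K(v-x)\,\Pi(dx)\Big\}dv.\tag{6}$$

This is the residual in the renewal equation $-K'=aK-\Pi*K$. The *defect* of $K$ is

$$\Delta=\Delta(K)=\inf_{a,\Pi}\|\varrho_{a,\Pi}\|,\tag{7}$$

where $\|\varrho\|$ is the total mass of $|\varrho|$. Taking $a=0$ shows that $0\le\Delta\le1$.

## 4 The price of forgetting

### 4.1 Exact worst-case regret

For a bounded function $h$, write $(K*h)(u)=\int_0^\infty K(v)h(u-v)\,dv$. Think of $h(u)$ as the current log likelihood advantage of one parameter value, and of $K*h$ as the weighted evidence in its favor. The next lemma gives a path on which the value forecasts badly whenever the evidence for it is near its peak.

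**Lemma 4.1.** *For every kernel $K$ and $\varepsilon>0$, there are a continuous periodic function $h:\mathbb R\to[-1,1]$ and a level $\lambda$ with $0<\lambda<\max(K*h)$ such that*

$$(K*h)(u)\ge\lambda\quad\Longrightarrow\quad h(u)\le-\Delta+\varepsilon.$$

The proof is in Appendix A.2.

Fix a benchmark $\theta^\circ$ and $\delta>0$, and consider data satisfying

$$|\ell_t(\theta)-\ell_t(\theta^\circ)|\le\delta\qquad\text{for all }t\text{ and }\theta.\tag{8}$$

Under (8), no mixture of the model's predictive densities can lose more than $\delta$ per observation. The defect is exactly the fraction of this amount that the kernel can lose.

**Theorem 4.1.** *Let $K$ be a kernel, $w_k=K(k/L)$, and $\delta,\varepsilon>0$.*

*(i) There is a number $a$, depending only on $K$ and $\varepsilon$, with the following property. For every $L\ge a$, every model and prior with $\nu(\{\theta^\circ\})>0$, and all data satisfying (8),*

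$$\limsup_{T\to\infty}\frac{R_T(\theta^\circ)}T\le\delta(\Delta+\varepsilon)+\frac aL\big\{3\delta-\log\nu(\{\theta^\circ\})\big\}.$$

*(ii) There are a model with finite $\Theta$ and uniform prior, and a point $\theta^\circ$, such that for every large $L$ some data sequence satisfying (8) has*

$$\liminf_{T\to\infty}\frac{R_T(\theta^\circ)}T\ge\delta(\Delta-\varepsilon).$$

The proof is in Appendix A.3.

**Theorem 4.2.** *A kernel has $\Delta(K)=0$ if and only if it is regenerative.*

The proof is in Appendix A.4.

For finite models under (8), there are thus only two possibilities. Either the regret per observation is $O(1/L)$ in every model, or it stays bounded away from zero in some model.

For the kernels in common use, the infimum (7) can be computed. Define the median lag $m$ by $\int_0^mK=I/2$.

**Proposition 4.1.** *Every kernel satisfies $\Delta(K)\ge2K(m)-1$. If $\log K$ is concave on $\{K>0\}$, then*

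$$\Delta(K)=2K(m)-1.$$

The proof is in Appendix A.5.

### 4.2 Correctly specified models with rare breaks

The lower bound in Theorem 4.1 chooses both the model and the data. We now fix the model and let it generate the data.

Let $\Theta\subset\mathbb R^d$ be compact, let $\nu$ have full support, and let the $\ell_t$ be continuous. Fix two regimes $\theta^0,\theta^1\in\Theta$. For a deterministic path $z\in\{0,1\}^{\mathbb N}$, let $E_z$ denote expectation when the model runs with parameter $\theta^{z_t}$ at date $t$. Write

$$|\ell|_\Theta=\sup_\theta|\ell(\theta)|,\qquad \omega_t(r)=\sup_{|\theta-\theta'|\le r}|\ell_t(\theta)-\ell_t(\theta')|.$$

We use three conditions.

**(C1)** $\sup_{z,t}E_z|\ell_t|_\Theta^2<\infty$, and $\omega(r)=\sup_{z,t}E_z\omega_t(r)\to0$ as $r\to0$.

**(C2)** There are functions $H_0,H_1$ such that, for each $\theta$ and $i$,
$$E_z\Big|\frac1n\sum_{t=s+1}^{s+n}\ell_t(\theta)-H_i(\theta)\Big|\to0\qquad(n\to\infty),$$
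uniformly over $s$ and over paths with $z_{s+1}=\cdots=z_{s+n}=i$.

**(C3)** $H_0$ and $H_1$ have no common maximizer, and $H_x=(1-x)H_0+xH_1$ has a unique maximizer for almost every $x\in(0,1)$.

The function $\Psi(x)=\max_\theta H_x(\theta)$ is convex. It is the maximized limiting log likelihood when a share $x$ of the sample comes from regime 1. We say that the model has a *kink* if $\Psi$ is not differentiable at some point of $(0,1)$. At such a point the best fitting parameter jumps.

**Theorem 4.3.** *Assume (C1)–(C3). Let $K$ be a kernel and $w_k=K(k/L)$.*

*(i) If $K$ is regenerative, then*

$$\limsup_{L\to\infty}\ \sup_z\ \limsup_{T\to\infty}\frac1TE_z\sup_\theta R_T(\theta)\le0.$$

*(ii) Suppose that either*

- *(a) $K$ is not regenerative and the model has a kink, or*
- *(b) $\int_0^\infty K(v)\cos(\xi v)\,dv<0$ for some $\xi$.*

*Then there are $\theta^\circ\in\Theta$ and a periodic step function $\zeta:\mathbb R\to\{0,1\}$ such that, with $z_t=\zeta(t/L)$,*

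$$\liminf_{L\to\infty}\ \liminf_{T\to\infty}\frac1TE_zR_T(\theta^\circ)>0.$$

The proof is in Appendix A.6.

In part (ii), the time between breaks is proportional to $L$. Case (b) covers the rolling window, with $\xi=3\pi/2$.

*Remark 1.* Part (ii) also holds for the rolling posterior that restarts the state from $\mu_\theta$, provided that

$$E_z\sup_\theta|\log p_\theta(y_t\mid y_{s:t-1})-\ell_t(\theta)|\le C\beta^{t-s}$$

uniformly in $z$, for some $\beta<1$. The restart then changes $M_t$ by $O(1)$ and the last predictive log density by $o(1)$, both in mean. Neither change affects the proof.

*Remark 2.* Tempering does not help. Part (ii) holds, with the same proof, for the weights $\eta_LK(k/L)$, $k\ge1$, whenever $L\eta_L\to\infty$.

### 4.3 Optimal kernels

Suppose that only the last $L$ terms may enter (1). Their total weight is about $IL$, so $I$ is the fraction of the window that is effectively used. The next result gives the exact trade-off between this fraction and the defect.

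**Proposition 4.2.** *If a kernel vanishes on $[1,\infty)$, then $\Delta>0$ and*

$$I\le\frac{1-\Delta}{\log(1/\Delta)},$$

*where the right side is $1$ at $\Delta=1$. Equality holds for $K(v)=e^{-av}1_{[0,1)}(v)$, $a\ge0$, which has $\Delta=e^{-a}$.*

The proof is in Appendix A.7.

Without a limit on the window, kernels are usually compared by the mean lag $\tau=I^{-1}\int vK(v)\,dv$ and the variance factor $V=I^{-2}\int K(v)^2dv$. The product $V\tau$ does not change when the kernel is rescaled in time.

**Proposition 4.3.** *Every regenerative kernel has $V\tau\ge1/2$, with equality only for exponential kernels.*

The proof is in Appendix A.8.

The rolling window has $V=1$ and $\tau=1/2$, and so does $K(v)=e^{-2v}$. The two kernels agree on the usual criteria, while their defects are $1$ and $0$.

## 5 Illustrative examples

### 5.1 Standard kernels

Table 1 follows from Proposition 4.1.

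Table 1: Limiting worst-case regret per observation, as a fraction of $\delta$.

| Kernel | $K(v)$ | $\Delta(K)$ |
|---|---|---|
| Rolling window | $1_{[0,1)}(v)$ | $1$ |
| Epanechnikov | $(1-v^2)_+$ | $\approx0.759$ |
| Gaussian | $e^{-v^2/2}$ | $\approx0.593$ |
| Triangular | $(1-v)_+$ | $\sqrt2-1$ |
| Truncated exponential | $e^{-av}1_{[0,1)}(v)$ | $e^{-a}$ |
| Exponential | $e^{-v}$ | $0$ |

### 5.2 Linear Gaussian state space model

If $\Theta=\{\theta^0,\theta^1\}$ and each value fits its own regime strictly better, (C3) and the kink are automatic. A kink also occurs in smooth models with a connected parameter set.

**Example 2.** Let

$$y_t=\alpha_t+\epsilon_t,\qquad\alpha_{t+1}=\phi\alpha_t+\eta_t,\qquad\alpha_1\sim\mathcal N\big(0,(1-\phi^2)^{-1}\big),$$

with independent standard normal errors. Take $\Theta=[-\bar\phi,\bar\phi]$ and the regimes $\theta^0=-c$ and $\theta^1=c$, where $1/\sqrt2<c\le\bar\phi<1$.

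**Proposition 5.1.** *This model satisfies (C1)–(C3) and the condition in Remark 1, and it has a kink at $x=1/2$.*

The proof is in Appendix A.9.

In this one-parameter model, therefore, a kernel avoids a persistent expected loss under all patterns of breaks between the two regimes if and only if it is regenerative.

## 6 Conclusion

Time-invariant summable weights on past log likelihoods protect a Bayesian forecaster against all data exactly when they form a renewal sequence. For nonincreasing kernels and bounded log likelihood ratios, the limiting worst-case loss is proportional to the residual of the kernel in a renewal equation. The rolling window has the largest possible residual. Exponential discounting has none, and attains the same mean lag and variance factor.

These are worst-case statements, and a rolling window may still do well on a particular series. We have not verified (C1)–(C3) for the realized stochastic volatility model. Nor have we treated computation: (1) generally contains fractional powers of predictive densities, which the double block sampler of Awaya and Omori (2018) does not handle directly.

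## References

Awaya, N. and Y. Omori (2018). Particle rolling MCMC with double block sampling: conditional SMC update approach. Discussion Paper CIRJE-F-1080, University of Tokyo.

Chernov, A. and F. Zhdanov (2010). Prediction with expert advice under discounted loss. In *Algorithmic Learning Theory*, pp. 255–269. Springer.

Foster, D. P. and S. Hart (2018). Smooth calibration, leaky forecasts, finite recall, and Nash dynamics. *Games and Economic Behavior 109*, 271–293.

Giraitis, L., G. Kapetanios, and S. Price (2013). Adaptive forecasting in the presence of recent and ongoing structural change. *Journal of Econometrics 177*(2), 153–170.

Hunt, G. A. (1957). Markoff processes and potentials II. *Illinois Journal of Mathematics 1*, 316–369.

Kaluza, T. (1928). Über die Koeffizienten reziproker Potenzreihen. *Mathematische Zeitschrift 28*, 161–170.

Kingman, J. F. C. (1972). *Regenerative Phenomena*. Wiley.

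Kulhavý, R. and M. B. Zarrop (1993). On a general concept of forgetting. *International Journal of Control 58*(4), 905–924.

Pesaran, M. H., A. Pick, and M. Pranovich (2013). Optimal forecasts in the presence of structural breaks. *Journal of Econometrics 177*(2), 134–152.

Petrova, K. (2019). A quasi-Bayesian local likelihood approach to time varying parameter VAR models. *Journal of Econometrics 212*(1), 286–306.

Raftery, A. E., M. Kárný, and P. Ettler (2010). Online prediction under model uncertainty via dynamic model averaging: application to a cold rolling mill. *Technometrics 52*(1), 52–66.

Schneider, J. and K. Vodrahalli (2024). Online learning with bounded recall. In *International Conference on Machine Learning*. arXiv:2205.14519.

Zames, G. and P. L. Falb (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control 6*(1), 89–108.

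Zapechelnyuk, A. (2008). Better-reply dynamics with bounded recall. *Mathematics of Operations Research 33*(4), 869–879.

## A Proofs

Write $\Phi_t=\Phi(S_t)$, so that $\Phi_t=0$ for $t\le0$. The functional $\Phi$ is convex, vanishes at $0$, and is 1-Lipschitz for the supremum norm.

### A.1 Proof of Theorem 3.1

Whatever the signs of the $b_j$, (3) gives $M_t=\sum_{j\ge1}b_jS_{t-j}$.

(i) The $b_j$ are nonnegative with sum below one. Convexity and (2) give

$$\log q_t\ge\Phi_t-\sum_{j\ge1}b_j\Phi_{t-j}.$$

Apply this at date $t-k$, multiply by $w_k$, and sum over $0\le k<t$. By (3), all terms on the right cancel except $\Phi_t$. The Gibbs variational inequality $\Phi_t\ge\int S_t\,d\rho-\mathrm{KL}(\rho\|\nu)$ now gives (4).

Put $\bar b_n=1-b_1-\cdots-b_n$, which decreases to $1/W$. By (3), $\sum_{k=0}^n\bar b_{n-k}w_k=1$ for all $n\ge0$. Multiplying (4) by $\bar b_{T-t}$ and summing over $t\le T$ gives (5).

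(ii) Let $b_j<0$ and $T=j+1$. In this model $\ell_t(1/2)-\ell_t(-1/2)=y_t$. Let $s_t$ and $m_t$ be the corresponding differences of $S_t$ and $M_t$.

Since $w_0=1$, we can choose the data so that $s_1=-A<0$ and $s_2=\cdots=s_T=0$. Then $m_T=A|b_j|$, and

$$\log q_t-\ell_t(-1/2)=\log\frac{1+e^{s_t}}{1+e^{m_t}}\le\log2-\max(m_t,0).$$

Thus $R_T(-1/2)\ge A|b_j|-T\log2$, and $A$ is arbitrary. □

### A.2 Proof of Lemma 4.1

It suffices to obtain the bound $-\Delta+6\varepsilon$ for $\varepsilon<1/4$. For a bounded Borel function $h$, put

$$G=K*h,\qquad D(u)=-\int h(u-v)F(dv).$$

Since $G(u)=\int F(dv)\int_{u-v}^uh$, a continuous $h$ satisfies

$$G'=h+D.\tag{9}$$

*Step 1: duality.* The functions $aK-\Pi*K$ form a convex cone $\mathcal C$ in $L^1(0,\infty)$. Let $F'$ be the density of the absolutely continuous part of $F$. Then $\Delta$ is the mass of the singular part of $F$ plus the distance from $F'$ to $\mathcal C$.

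By the Hahn–Banach theorem, there is a Borel function $\chi$ with $|\chi|\le1$ such that $\int\chi F'$ equals this distance and $\int\chi c\le0$ for all $c\in\mathcal C$. Redefine $\chi=1$ on a Lebesgue null set that carries the singular part. Then $\int\chi\,dF=\Delta$.

Set $h(-v)=-\chi(v)$ for $v>0$. Taking $c=K$ and $c=K-K(\cdot-x)$ gives

$$G(0)\ge0,\qquad G(0)\ge G(-x)\quad(x>0),\qquad D(0)=\Delta.$$

*Step 2: a strict margin and continuity.* Choose $\eta>0$ with $F((0,\eta])\le\varepsilon$. Multiply $h$ by $1-\varepsilon$, and then reset it to $1$ on $[-\eta,0]$. With $\sigma=\varepsilon\int_0^\eta K>0$, we obtain

$$G(0)\ge\sigma+\max\Big\{0,\sup_{u\le-\eta}G(u)\Big\},\qquad D(0)\ge\Delta-3\varepsilon.$$

Choose $A>\eta$ with $2\int_A^\infty K<\sigma/4$, and reset $h=-1$ on $(-\infty,-A]$. This does not increase $G$ or decrease $D(0)$. It lowers $G(0)$ by less than $\sigma/4$.

Continuous functions with compact support in $(\eta,A)$ are dense in $L^1((\eta,A),dv+dF)$. We may therefore alter $h$ on $(-A,-\eta)$ so that it is continuous on $(-\infty,0]$ and takes values in $[-1,1]$, while the change in $h(-\cdot)$ has norm below $\min(\sigma/4,\varepsilon)$ in that space. As $K\le1$, this changes $G$ by less than $\sigma/4$ everywhere. Hence

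$$G(0)>\max\Big\{0,\sup_{u\le-\eta}G(u)\Big\},\qquad D(0)\ge\Delta-4\varepsilon>-1.$$

By (9), $G'=1+D\ge0$ on $(-\eta,0)$, with strict inequality near $0$. Thus $G(u)<G(0)$ for all $u<0$.

*Step 3: the maximizers.* Let $h$ fall linearly from $1$ to $-1$ on $[0,u_0]$ and equal $-1$ afterwards. For $u\in[0,u_0]$, the difference $|D(u)-D(0)|$ is at most $2F((0,u_0])$ plus the modulus of continuity of $h|_{(-\infty,0]}$ at $u_0$. Choose $u_0>0$ so that this is at most $\varepsilon$.

Since $G\to-I$ at $\pm\infty$, its maximum is positive and is attained on a compact subset of $[0,\infty)$. At a maximizer beyond $u_0$, we have $h=-1\le-\Delta$. At a maximizer in $[0,u_0]$, (9) gives $h=-D\le-\Delta+5\varepsilon$. By compactness, there is $\lambda_0\in(0,\max G)$ such that $h\le-\Delta+6\varepsilon$ on $\{G\ge\lambda_0\}$.

*Step 4: periodicity.* Fix $\lambda\in(\lambda_0,\max G)$. The function $h+1$ vanishes outside some interval $[-A',A']$. For $P>2A'$, extend $h|_{[-P/2,P/2]}$ periodically. On $[-P/2,P/2]$, this increases $G$ by an amount between $0$ and $2\int_{P/2-A'}^\infty K$. For large $P$ this is less than $\lambda-\lambda_0$, which proves the lemma. □

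### A.3 Proof of Theorem 4.1

Subtracting $\ell_t(\theta^\circ)$ from $\ell_t$ changes neither $\pi_t$ nor the regret. So assume $\ell_t(\theta^\circ)=0$.

(i) Choose $(a,\Pi)$ with $\|\varrho_{a,\Pi}\|\le\Delta+\varepsilon$. For $L\ge a$, define the nonnegative numbers

$$\tilde b_j=(1-a/L)1\{j=1\}+L^{-1}\Pi(\{x:\lceil Lx\rceil=j\}).$$

Finitely many are nonzero, and $0\le1-\sum_j\tilde b_j\le a/L$. For $k\ge1$, put $e_k=w_k-\sum_{j\le k}\tilde b_jw_{k-j}$ and $J_k=((k-1)/L,k/L]$. Then

$$-e_k=F(J_k)-\frac aLK\Big(\frac{k-1}L\Big)+\frac1L\int K\Big(\frac{k-\lceil Lx\rceil}L\Big)\Pi(dx).$$

This is $\varrho_{a,\Pi}(J_k)$ with the Lebesgue integrals replaced by Riemann terms. The variation of $K$ is $1$ on $[0,\infty)$ and $2$ on $\mathbb R$. Hence $\sum_k|e_k|\le\Delta+\varepsilon+3a/L$.

Now $M_t=\sum_j\tilde b_jS_{t-j}+\sum_ke_k\ell_{t-k}$. By (2), (8) and the properties of $\Phi$,

$$\log q_t\ge\Phi_t-\sum_j\tilde b_j\Phi_{t-j}-\delta\sum_k|e_k|.$$

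Since $|\Phi_t|\le\delta W$, the first two terms, summed over $t\le T$, give

$$\Big(1-\sum_j\tilde b_j\Big)\sum_{t\le T}\Phi_t+O(1)\qquad(T\to\infty).$$

The bound follows from $\Phi_t\ge\log\nu(\{\theta^\circ\})$.

(ii) Take $h$ and $\lambda$ from Lemma 4.1, applied with $\varepsilon/2$. Let $P$ be the period of $h$, and put $G=K*h$. Choose $N$ and $\sigma>0$ such that

$$\max_{1\le i\le N}G(u+iP/N)\ge\lambda+2\sigma\qquad\text{for all }u.$$

Let $\Theta=\{0,\ldots,N\}$ and $\theta^\circ=0$. The observations are independent vectors in $[-\delta,\delta]^N$. Under $\theta=0$ their density is $p_0(y)\propto\exp(-\sum_iy_i/2)$. Under $\theta=i$ it is $p_0(y)e^{y_i}$, which integrates to one by symmetry. Thus (8) always holds.

Take the data $y_{t,i}=\delta h(t/L+iP/N)$. By Riemann approximation,

$$M_t(i)=\delta L\{G(t/L+iP/N)+o(1)\},\qquad1\le i\le N,$$

as $L\to\infty$, uniformly in $t\ge L^2$. For large $L$, the value $0$ and the values with $G(t/L+iP/N)<\lambda$ therefore have total $\pi_t$-mass at most $(N+1)e^{-\delta\sigma L}$. All other values have $\ell_t(i)\le-\delta(\Delta-\varepsilon/2)$. Hence

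$$q_t\le e^{-\delta(\Delta-\varepsilon/2)}+(N+1)e^{\delta-\delta\sigma L}\le e^{-\delta(\Delta-\varepsilon)}$$

for large $L$ and all $t\ge L^2$. □

### A.4 Proof of Theorem 4.2

Suppose that $K$ is regenerative. Since $W\ge LI$, (5) bounds the long-run regret per observation by $O(1/L)$ in every finite model with a uniform prior. Theorem 4.1(ii) then forces $\Delta=0$.

Conversely, given $(a,\Pi)$ with $a>0$, consider a process that starts *on* and alternates between independent on and off periods. The on periods are exponential with rate $a$. The off periods have law $\Pi/a$, with the remaining mass at infinity. Let $p(v)$ be the probability that the right-continuous version is on at time $v$.

If the process is on at a fixed time, it starts afresh from that time. Decomposing according to the first positive multiple of $1/L$ at which it is on shows that $(p(k/L))_k$ satisfies (3) with nonnegative coefficients.

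Denote Laplace transforms by hats. Conditioning on the first cycle gives $\hat p(s)=\{s+a-\hat\Pi(s)\}^{-1}$. Since $\hat F=1-s\hat K$, (6) gives

$$\{s+a-\hat\Pi(s)\}\hat K(s)=1-\hat\varrho_{a,\Pi}(s).\tag{10}$$

Thus $K=p-p*\varrho_{a,\Pi}$ almost everywhere. As $0\le p\le1$ and both $K$ and $p$ are right-continuous, we obtain $\sup|K-p|\le\|\varrho_{a,\Pi}\|$.

If $\Delta=0$, the kernel is therefore a uniform limit of such functions $p$. Each $b_j$ is a polynomial in $w_1,\ldots,w_j$, so its nonnegativity passes to the limit. □

### A.5 Proof of Proposition 4.1

Let $\chi=-1$ on $(0,m]$ and $\chi=1$ on $(m,\infty)$. Then

$$\int\chi\,dF=2K(m)-1,\qquad\int\chi K=0,\qquad\int\chi(v)K(v-x)\,dv\ge0\quad(x>0).$$

Hence $\|\varrho_{a,\Pi}\|\ge\int\chi\,d\varrho_{a,\Pi}\ge2K(m)-1$ for all $(a,\Pi)$.

If $K$ is log-concave, the hazard $-K'/K$ is nondecreasing, and $F$ is absolutely continuous apart from a possible atom at the right end of the support. Take $\Pi=0$ and $a=-K'(m+)/K(m)$. Then $\varrho_{a,0}$ is nonpositive on $(0,m]$ and nonnegative on $(m,\infty)$. Its norm is $\int\chi\,d\varrho_{a,0}=2K(m)-1$. □

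### A.6 Proof of Theorem 4.3

By (C1) and (C2), the functions $H_0$ and $H_1$ are bounded and have modulus of continuity at most $\omega$. By compactness and full support, closed balls of radius $r$ centered in $\Theta$ have prior mass at least some $\nu_r>0$.

(i) Apply (5) to the prior conditioned on such a ball. This gives

$$\sup_\theta R_T(\theta)\le\kappa_T\log(1/\nu_r)+\sum_{t\le T}\omega_t(r).$$

The expected long-run regret per observation is thus at most $(LI)^{-1}\log(1/\nu_r)+\omega(r)$ for every $z$. Let $L\to\infty$ and then $r\to0$.

(ii) Write $\langle\cdot\rangle$ for the average of a periodic function over its period, and measure periodic sets by their share of the period. Let $\mathcal A(x)$ be the set of maximizers of $H_x$, which is upper semicontinuous in $x$. Put $s=H_1-H_0$. If $\theta\in\mathcal A(x)$, then $s(\theta)$ is a subgradient of $\Psi$ at $x$.

*Step 1: a loss in the limit problem.* We shall choose $x_0\in(0,1)$, $\theta^\circ\in\mathcal A(x_0)$, and a trigonometric polynomial $g$ with $K*g$ nonconstant. For small $\varepsilon>0$, put

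$$x(u)=x_0+\varepsilon g(u)\in(0,1),\qquad\bar x=I^{-1}K*x.$$

Preimages of null sets under a nonconstant trigonometric polynomial are null. By (C3), $\mathcal A(\bar x(u))$ is therefore a single point $\theta_u$ for almost every $u$. Since $\theta^\circ$ maximizes $H_{x_0}$,

$$\Gamma:=\big\langle H_{x(u)}(\theta^\circ)-H_{x(u)}(\theta_u)\big\rangle\ge\varepsilon\big\langle g(u)\{s(\theta^\circ)-s(\theta_u)\}\big\rangle.\tag{11}$$

We show that $\Gamma$ can be made positive.

In case (a), $\Delta>0$ by Theorem 4.2. Lemma 4.1 gives $h$ and $\lambda$ with $h<0$ on $\{G\ge\lambda\}$, where $G=K*h$. The function $G$ is not constant, since otherwise $h<0$ everywhere and $G<0$. Choose $\lambda'\in(\lambda,\max G)$ whose level set is null, and put $g=h-\lambda'/I$. Then $K*g=G-\lambda'$, and

$$\langle g\,1\{K*g>0\}\rangle<0.$$

By dominated convergence, this inequality persists when $g$ is replaced by a uniformly close trigonometric polynomial, and $K*g$ stays nonconstant.

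Let $x_0$ be a kink, with left and right derivatives $s_-<s_+$. Let $\theta^\circ$ be a limit point of maximizers of $H_x$ as $x\uparrow x_0$. Then $\theta^\circ\in\mathcal A(x_0)$ and $s(\theta^\circ)=s_-$. As $\varepsilon\to0$, $s(\theta_u)$ tends to $s_+$ where $K*g>0$ and to $s_-$ where $K*g<0$. The average on the right of (11) thus tends to

$$-(s_+-s_-)\langle g\,1\{K*g>0\}\rangle>0.$$

In case (b), $\Psi$ is not affine, since otherwise a maximizer of $H_{1/2}$ would maximize both $H_0$ and $H_1$. Choose $x_0\in(0,1)$ such that $\Psi$ is not affine on any neighborhood of $x_0$. Take any $\theta^\circ\in\mathcal A(x_0)$ and $g(u)=\cos\xi u$. Then $I^{-1}(K*g)(u)=B\cos(\xi u-\psi)$, with $B>0$ and $\cos\psi<0$. Substituting $v=\xi u-\psi$, the average on the right of (11) becomes

$$-\cos\psi\,\big\langle\cos v\ \Psi'(x_0+\varepsilon B\cos v)\big\rangle.$$

This is positive because $\Psi'$ is nondecreasing and not constant near $x_0$.

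In either case, fix $\varepsilon$ with $\Gamma>0$.

*Step 2: a path of regimes.* Divide the period into $n$ equal cells. In each cell, let $\zeta_n=1$ on an initial interval whose length is the integral of $x$ over the cell, and let $\zeta_n=0$ on the rest. Then $\zeta_n\to x$ weak-* in $L^\infty$. The continuous functions $\bar\zeta_n=I^{-1}K*\zeta_n$ therefore converge pointwise to $\bar x$.

Fix $r>0$. Choose a periodic step function $\vartheta$ with values in $\Theta$ such that $|\vartheta(u)-\theta_u|<r$ on a set of measure greater than $1-r$. Below, $C$ denotes constants that do not depend on $r$, $n$ or $L$. For large $n$,

$$\big\langle H_{\zeta_n}(\theta^\circ)-H_{\zeta_n}(\vartheta)\big\rangle\ge\Gamma-\omega(r)-Cr.\tag{12}$$

Let $U$ be the set of $u$ for which $\mathcal A(\bar\zeta_n(u))$ lies in the open ball of radius $r$ about $\vartheta(u)$. By upper semicontinuity and Fatou's lemma, $U$ has measure greater than $1-r$ for large $n$. Fix such an $n$, and write $\zeta=\zeta_n$.

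Away from the jumps of $\vartheta$, the set $U$ is open. It thus contains a set $J$ of measure greater than $1-r$ that avoids these jumps and consists of finitely many closed intervals per period. By compactness, there is $\gamma>0$ such that

$$H_{\bar\zeta(u)}(\theta)\le\Psi(\bar\zeta(u))-4\gamma\qquad\text{if }u\in J\text{ and }|\theta-\vartheta(u)|\ge r.\tag{13}$$

*Step 3: concentration.* Let $z_t=\zeta(t/L)$. We claim that

$$\sup_{t\ge L^2}E_z\Big|\frac{M_t}{LI}-H_{\bar\zeta(t/L)}\Big|_\Theta\to0.\tag{14}$$

Approximate $K$ in $L^1$ by a step function with finitely many steps and bounded support. By (C1), the resulting error in (14) is asymptotically at most a constant times the $L^1$ distance. For the step function, the sum defining $M_t$ splits into a bounded number of stretches of length $O(L)$, on each of which the weight and the regime are constant. For fixed $\theta$, (C2) makes the mean absolute error on each stretch $o(L)$. A finite net in $\Theta$ and (C1) give uniformity in $\theta$. This proves (14).

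Let $\beta_t$ be the $\pi_t$-mass of $\{\theta:|\theta-\vartheta(t/L)|\ge r\}$. The sets $\{H_x\ge\Psi(x)-\gamma\}$ have prior mass at least some $c_0>0$, uniformly in $x$. If $t/L\in J$ and the norm in (14) is at most $\gamma$, then (13) gives $\beta_t\le c_0^{-1}e^{-\gamma LI}$. Hence $\beta_t\to0$ in probability, uniformly over $t\ge L^2$ with $t/L\in J$.

*Step 4: the forecasts.* At these dates we use

$$\log q_t\le\ell_t(\vartheta(t/L))+\omega_t(r)+\log\big(1+\beta_te^{2|\ell_t|_\Theta}\big).$$

The last term tends to zero in probability and is at most $\log2+2|\ell_t|_\Theta$. By (C1), its mean tends to zero uniformly. At all other dates we use $\log q_t\le\ell_t(\vartheta(t/L))+2|\ell_t|_\Theta$.

Finally, apply (C2) on the stretches where $\zeta$ and $\vartheta$ are constant. Together with (12), this gives

$$\liminf_{L\to\infty}\liminf_{T\to\infty}\frac1TE_zR_T(\theta^\circ)\ge\Gamma-2\omega(r)-Cr.$$

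The right side is positive if $r$ was chosen small enough. □

### A.7 Proof of Proposition 4.2

We have $\Delta>0$ by Theorem 4.2 and Section 3.2. The case $\Delta=1$ is trivial. Otherwise take $(a,\Pi)$ with $\|\varrho\|<1$, where $\varrho=\varrho_{a,\Pi}$. Let $A$ and $B$ be the masses of the positive and negative parts of $\varrho$, and put $\kappa=a-|\Pi|$. Integrating (6) gives

$$\kappa I=1+B-A>0.$$

Let $g(v)=e^{\kappa\min(v,1)}$. Since $F$ is carried by $(0,1]$, we have $\int g\,dF=1+\kappa\int gK$. Since $g$ is nondecreasing, we have $\int g\,(aK-\Pi*K)\le\kappa\int gK$. Therefore

$$1\le\int g\,d\varrho\le Ae^\kappa-B.$$

It follows that

$$I\le\frac{1+B-A}{\log\{(1+B)/A\}}=\Lambda(1+B,A),$$

where $\Lambda(x,y)=\int_0^1x^sy^{1-s}ds$ is the logarithmic mean. This function is symmetric and concave. The point $(1,A+B)$ lies on the segment from $(1+B,A)$ to $(A,1+B)$, so $I\le\Lambda(1,\|\varrho\|)$. Now let $\|\varrho\|$ tend to $\Delta$.

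For the truncated exponential, $I=\Lambda(1,e^{-a})$ and $K(m)=(1+e^{-a})/2$. Proposition 4.1 gives $\Delta=e^{-a}$. □

### A.8 Proof of Proposition 4.3

We may assume $\tau<\infty$. Since $\Delta=0$, (10) shows that $1/\hat K$ is a pointwise limit of the concave functions $s+a-\hat\Pi(s)$. Thus $I/\hat K$ is concave, with value $1$ and slope $\tau$ at zero. It follows that $\hat K(1/\tau)\ge I/2$. By the Cauchy–Schwarz inequality,

$$\frac14\le\Big(\frac1I\int_0^\infty K(v)e^{-v/\tau}dv\Big)^2\le\frac{V\tau}2.$$

Equality requires $K$ to be proportional to $e^{-v/\tau}$. □

### A.9 Proof of Proposition 5.1

*Conditions (C1) and (C2).* The predictive distribution is $\mathcal N(\hat y_t,1+P_t)$, where $\hat y_1=0$, $P_1=(1-\phi^2)^{-1}$, and

$$\hat y_{t+1}=\frac{\phi(\hat y_t+P_ty_t)}{1+P_t},\qquad P_{t+1}=1+\frac{\phi^2P_t}{1+P_t}.$$

Since $P_t\ge1$, both recursions contract by a factor at most $1/2$. Uniformly in $\phi\in\Theta$, the sequences $P_t$ and $\partial_\phi P_t$ are therefore bounded, $P_t$ converges geometrically, and

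$$|\hat y_t|+|\partial_\phi\hat y_t|\le C\sum_{k=1}^{t-1}k2^{-k}|y_{t-k}|.$$

Under every path of regimes, $y_t\sim\mathcal N(0,1+(1-c^2)^{-1})$. Hence $|\ell_t|_\Theta$ and $|\partial_\phi\ell_t|_\Theta$ have bounded second moments, which gives (C1). The same contraction gives the condition in Remark 1.

Within a regime, couple the data with a stationary series driven by the same errors. The $L^1$ distance between $\ell_t(\phi)$ and its stationary version decays geometrically from the start of the stretch. The ergodic theorem then gives (C2), with the Whittle limit

$$H_i(\phi)=-\tfrac12\log2\pi-\frac1{4\pi}\int_{-\pi}^\pi\Big\{\log\sigma_\phi(\xi)+\frac{\sigma_{\theta^i}(\xi)}{\sigma_\phi(\xi)}\Big\}d\xi,$$

where $\sigma_\phi(\xi)=1+(1+\phi^2-2\phi\cos\xi)^{-1}$.

*Evaluation of the limit.* Put $Q=\sqrt{4+\phi^4}$ and $r=2\phi/(2+\phi^2+Q)$. Then

$$\frac1{\sigma_\phi(\xi)}=1-\frac1Q\sum_{k\in\mathbb Z}r^{|k|}\cos k\xi,\qquad\frac1{2\pi}\int_{-\pi}^\pi\log\sigma_\phi=\log\frac{2+\phi^2+Q}2.$$

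With a constant that depends only on $c^2$, it follows that

$$2H_i(\phi)=\text{const}-\log(2+\phi^2+Q)+\frac1Q\Big\{1+\frac{1+\theta^ir}{(1-c^2)(1-\theta^ir)}\Big\}.$$

*Condition (C3).* The difference of the two limits is the odd function

$$s(\phi)=H_1(\phi)-H_0(\phi)=\frac{2c}{1-c^2}\cdot\frac rQ\cdot\frac1{1-c^2r^2}.$$

For $0<\phi<1$,

$$\frac{r'}r=\frac{2-\phi^2}{\phi Q}>\frac{2\phi^3}{Q^2}=\frac{Q'}Q,$$

because $(2-\phi^2)Q>2>2\phi^4$. So $r$ and $r/Q$ are increasing, and $s$ is strictly increasing on $\Theta$.

Wherever $\Psi$ is differentiable, every maximizer of $H_x$ satisfies $s(\phi)=\Psi'(x)$ and is therefore unique. By convexity, this covers almost every $x$. The Whittle formula shows that $H_i$ is maximized only at $\theta^i$. Thus (C3) holds.

*The kink.* The function $H_{1/2}$ is even, and

$$2H_{1/2}(\phi)=\text{const}+\frac{2c^2-1}{4(1-c^2)}\phi^2+O(\phi^4).$$

Since $c^2>1/2$, zero is not a maximizer. There are thus two maximizers $\pm\phi^*\ne0$, and $s(\pm\phi^*)$ are distinct subgradients of $\Psi$ at $1/2$. □
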